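\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\sd}{\mathsf{sd}}
\newcommand{\cs}{\mathsf{cs}}
\newcommand{\stab}{\mathsf{st}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\begin{document}

\title{Characterizing Approximately Submodular Norms\\ with an Application to Cost Sharing}
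\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Submodular norms admit good online and stochastic algorithms, and so does every norm that is close to one. Patton, Russo, and Singla asked which monotone norms are close to one. We give an exact criterion for all norms, turn it into a structure theorem for explicit norms, and prove that in general it has no short certificates.

The distance from a norm to the submodular norms equals the largest factor by which a network of coordinate-wise max/min comparators can increase the total norm of a list of vectors. For norms whose unit ball is generated by polynomially many $0/1$ vectors, or has polynomially many facets, this distance is poly-logarithmic exactly when the norm is poly-logarithmically close to a sum of partial $\ell_\infty$ norms. In particular, for unweighted set cover, approximate submodularity, cross-monotone cost sharing, and oblivious covering are equivalent up to a square and logarithmic factors. In contrast, there is a monotone norm on $\R^n_+$ at distance $n^{\Omega(1)}$ from every submodular norm that is within $O(\log n)$ of a submodular norm on each set of $2^{n^{0.99}}$ vectors.
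\end{abstract}

\setcounter{tocdepth}{1}
{\small\tableofcontents}
\clearpage

\section{Introduction}

Many optimization problems produce a vector of costs, one for each client, machine, or scenario, and measure a solution by a norm of this vector. Algorithms for $\ell_p$ norms and symmetric norms are by now well developed \cite{CS19,KMS24,LLZ25}. To go beyond symmetry, Patton, Russo, and Singla \cite{PRS23} introduced \emph{submodular norms}. For these norms they gave a logarithmic-competitive algorithm for online facility location, and they bounded the adaptivity gap of stochastic probing by $2$.

Such guarantees pass to any norm that is approximated by a submodular norm, at the price of the approximation factor. This factor is $O(\log n)$ for every symmetric norm, and it is $\Omega(\sqrt n)$ for one particular monotone norm \cite{PRS23}. The following question, left open in \cite[Section 2.3]{PRS23}, therefore determines how far the method reaches:
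\begin{quote}
\emph{Which monotone norms can be approximated by submodular norms?}
\end{quote}

The difficulty is that submodularity is a condition on marginal values, about which a multiplicative approximation says almost nothing. In this work we identify the exact obstruction. We then show that the question has a simple answer for two basic classes of explicit norms, while for general norms every strong obstruction may have exponential size.

\subsection{Norms and Their Distance to Submodularity}

A \emph{monotone norm} on $\R^n_+$ is a convex, positively homogeneous, coordinate-wise non-decreasing function that vanishes only at $0$. We write $x\vee y$ and $x\wedge y$ for the coordinate-wise maximum and minimum, and $\ones_S$ for the indicator vector of $S$. Throughout, $n\ge2$.

\begin{definition}[Submodular Norm \cite{PRS23}]
A monotone norm $g$ is \emph{submodular} if $g(x\vee y)+g(x\wedge y)\le g(x)+g(y)$ for all $x,y\in\R^n_+$.
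\end{definition}

\begin{definition}[Submodular Distortion]
The \emph{submodular distortion} $\sd$ of a monotone norm $\|\cdot\|$ is the infimum of all $\alpha$ such that some submodular norm $g$ satisfies $\|x\|\le g(x)\le\alpha\|x\|$ for all $x$. For $V\subseteq\R^n_+$, we define $\sd_V$ by requiring these inequalities only for $x\in V$.
\end{definition}

\paragraph*{Comparator Networks}
A \emph{comparator network} of width $w$ starts with a list of $w$ vectors in $\R^n_+$, not all zero. Each of its finitely many steps picks two entries $x,y$ and replaces them by $x\vee y$ and $x\wedge y$. Its \emph{gain} is the sum of the norms in the final list divided by the sum of the norms in the initial list.

\begin{theorem}\label{thm:network}
For every monotone norm, $\sd$ equals the supremum of the gains of all comparator networks.
\end{theorem}

For example, split the coordinates into $q$ blocks of size $q$, and let $\|x\|$ be the largest block sum. Start with the $q^q$ vectors that have a single $1$ in each block. Process the blocks in turn, each time sorting groups of $q$ vectors that differ only in the current block. In a random output, each block is full independently with probability $1/q$. The gain is therefore at least $(1-1/e)q$, which recovers the $\Omega(\sqrt n)$ bound of \cite{PRS23}.

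Theorem~\ref{thm:network} is a duality statement. Our main results concern when it can be replaced by something simpler.

\subsection{Main Results}

\paragraph*{Explicit Norms}
A polyhedral norm can be specified by the vertices or by the facets of its unit ball. We begin with vertices.

\begin{definition}[Covering Norm]
Let $\cA$ be a family of $m$ sets with union $[n]$ and costs $c_A>0$. Its \emph{covering norm} is
\[
\|x\|:=\min\Big\{\sum_{A\in\cA}c_A\lambda_A \;:\; \sum_{A\in\cA}\lambda_A\ones_A\ge x,\ \lambda\ge0\Big\}.
\]
It has \emph{unit costs} if $c_A=1$ for all $A$.
\end{definition}

The unit-cost covering norms are exactly the monotone norms whose unit ball is a $0/1$ polytope. We compare their distortion with two other parameters.

Call a partition of $[n]$ \emph{admissible} if each part lies inside a set of $\cA$. Its \emph{stabbing number} is the largest number of parts that meet a single set of $\cA$. Let $\stab$ be the least stabbing number of an admissible partition. Such a partition is an oblivious algorithm for set cover \cite{JLN05}, since each element chooses its set before knowing which other elements need to be covered.

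A \emph{cost-sharing scheme} assigns a share $\xi(i,S)\ge0$ to each $i\in S\subseteq[n]$. It is \emph{cross-monotone} if $\xi(i,S)\ge\xi(i,T)$ whenever $i\in S\subseteq T$. It is \emph{$\chi$-balanced} if $\|\ones_S\|/\chi\le\sum_{i\in S}\xi(i,S)\le\|\ones_S\|$ for all $S$. Let $\cs$ be the least $\chi$ for which a cross-monotone $\chi$-balanced scheme exists. These schemes are the standard route to group-strategyproof mechanisms \cite{MS01,IMM08}.

\begin{theorem}\label{thm:cover}
Every unit-cost covering norm with $m\ge2$ sets satisfies
\[
\cs\;\le\;\sd\;\le\;\stab\;\le\;O(\cs^2\log m\log^2 n).
\]
Moreover, a randomized polynomial-time algorithm finds a partition $\Pi$ such that, for all $x$,
\[
\|x\|\;\le\;\sum_{P\in\Pi}\max_{i\in P}x_i\;\le\;O(\sd^2\log m\log^3n)\cdot\|x\|.
\]
\end{theorem}

So if any submodular norm approximates such a norm well, then a sum of $\ell_\infty$ norms on disjoint blocks does too. The square is necessary, and so is some nearly logarithmic loss (Section~\ref{sec:unit}).

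The theorem also says that one simple form of cost sharing is universal. Given an admissible partition with stabbing number $\stab$, split a charge of $1/\stab$ equally among the present members of each part. This scheme is cross-monotone and $\stab$-balanced, which gives the following.

\begin{corollary}
If a fractional unweighted set cover game has a cross-monotone $\chi$-balanced scheme, then equal splitting within the parts of some fixed partition is $O(\chi^2\log m\log^2n)$-balanced.
\end{corollary}

For norms with few facets, the answer is simpler still.

\begin{theorem}\label{thm:facets}
Let $\|x\|=\max_{j\in[m]}\ip{a_j,x}$ be a norm, where $m\ge2$ and $a_j\in\R^n_+$. There are $u,w\in\R^n_+$ such that, for all $x$,
\[
\|x\|\;\le\;\ip{w,x}+\max_i u_ix_i\;\le\;O(\sd\cdot\log m)\cdot\|x\|.
\]
\end{theorem}

\paragraph*{General Monotone Norms}
One might hope for a forbidden-substructure theorem, saying that a norm far from submodular must already be far on some small configuration of vectors. This is false even for configurations of exponential size.

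\begin{theorem}\label{thm:local}
For all integers $n$ and $t$ with $\log_2n\le t\le n$, there is a monotone norm on $\R^n_+$ such that
\[
\sd=\Omega\big((n/t)^{1/18}\big),\qquad\text{but}\qquad \sd_V=O\big(1+\log(n/t)\big)\ \text{ whenever } |V|\le2^t.
\]
\end{theorem}

For $t=\lceil n^{0.99}\rceil$, every set of $2^{n^{0.99}}$ vectors is consistent with the $O(\log n)$ distortion of a symmetric norm, yet the true distortion is polynomial. Taking $t$ to be a small multiple of $n$ shows that Theorem~\ref{thm:network} needs width $2^{\Omega(n)}$ to determine $\sd$ within any fixed constant factor. The trade-off has the right form: for every norm, some $2^{O(t)}$ vectors determine $\sd$ within a factor $O((n/t)^2)$ (Lemma~\ref{lem:net}).

\subsection{Further Related Work}

Later work on general norms has developed supermodular approximations \cite{KMS24} and posterior matching \cite{KMPS26}, and has studied stochastic probing for all monotone norms \cite{LLZ25,RS26}. Pointwise approximation between classes of set functions is studied in \cite{GHIM09,BDF12,DDS13,CUV26}. Those results bound the worst case over a class, whereas ours concern the distortion of each individual norm. Seshadhri and Vondr\'ak \cite{SV14} studied certificates that a partial function has no \emph{exactly} submodular extension. Ezra et al.\ \cite{ELP24} approximated subadditive functions by partitions for online joint replenishment. To our knowledge, neither a converse from cost sharing to oblivious covering nor a multiplicative local-versus-global gap for submodularity has appeared before.

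We use several known ideas. The duality in Theorem~\ref{thm:network} is the one behind the supermodular stochastic order \cite{MS13}. The fact that homogeneous submodular functions are convex goes back to Choquet and K\"onig; see \cite{MM08}. Averaging cost shares over a random set is the method of Immorlica, Mahdian, and Mirrokni \cite{IMM08}, and each step of Lemma~\ref{lem:global} is a variant of their vertex cover argument. Theorem~\ref{thm:facets} uses the correlation gap \cite{ADSY12}. The set function in Lemma~\ref{lem:matroid} is essentially the expander matroid of Balcan and Harvey \cite{BH11}. Combining high girth with random decompositions follows work on local and global properties of metrics \cite{ALN12,CMM10}.

\paragraph*{Paper Outline.}
Section~\ref{sec:network} records basic facts and proves Theorem~\ref{thm:network}. Section~\ref{sec:explicit} proves the structure theorems for explicit norms. Section~\ref{sec:general} proves Theorem~\ref{thm:local}. Routine sampling and existence arguments appear in the appendix.

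\section{Approximately Submodular Norms}\label{sec:network}

\subsection{Basic Properties}

All submodular set functions in this paper are monotone and vanish on $\emptyset$. We write $G(S\mid T):=G(S\cup T)-G(T)$. If $G$ is submodular and positive on singletons, then its Lov\'asz extension $\hat G(x):=\int_0^\infty G(\{i:x_i>\tau\})\,d\tau$ is a submodular norm. Averages of submodular norms are submodular \cite{PRS23}.

\begin{observation}\label{obs:basic}
Let $\|\cdot\|$ be a monotone norm.
\begin{enumerate}
\item If $G(S)\ge\|\ones_S\|$ for all $S$, then $\hat G(x)\ge\|x\|$ for all $x$.
\item Suppose $\|\cdot\|$ is a covering norm and $\lambda$ is an optimal cover of $x$. If a monotone norm $g$ has $g(\ones_A)\le\alpha c_A$ whenever $\lambda_A>0$, then $g(x)\le\alpha\|x\|$.
\item For a covering norm, $\|x\|=\max\{\ip{y,x}: y\ge0,\ \ip{y,\ones_A}\le c_A\text{ for all }A\in\cA\}$.
\end{enumerate}
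\end{observation}

The first two parts follow from the triangle inequality, and the third is LP duality.

\subsection{Comparator Networks}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
If $g$ is submodular, no step of a network increases the sum of $g$ over the list. So if $\|\cdot\|\le g\le\alpha\|\cdot\|$, every gain is at most $\alpha$. Conversely, suppose that every gain is at most $\alpha$. We construct $g$ in three steps.

\emph{A submodular function.} Fix a finite sublattice $L\subseteq\R^n_+$. We claim that some submodular $g:L\to\R$ satisfies $\|x\|\le g(x)\le\alpha\|x\|$ on $L$. Otherwise Farkas' lemma gives multipliers $p_x,q_x,r_{xy}\ge0$ such that
\[
\sum_{x,y}r_{xy}\big([x\vee y]+[x\wedge y]-[x]-[y]\big)=q-p
\quad\text{and}\quad
\sum_xq_x\|x\|>\alpha\sum_xp_x\|x\|,
\]
where $[x]$ is the basis vector of $\R^L$ indexed by $x$. The equation has integer coefficients and the inequality is strict, so we may take the multipliers to be integers. We view $p$ and $q$ as multisets.

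Let $b:=\sum r_{xy}([x]+[y])$, and start a network from the multiset $b+Tp$. In one round, perform $r_{xy}$ comparisons of $x$ with $y$ for each pair, using the entries in $b$. After $j\le T$ rounds the multiset is $b+(T-j)p+jq$, so $T$ rounds can be performed. For large $T$ the gain exceeds $\alpha$, a contradiction.

Every finite subset of $\R^n_+$ lies in a finite sublattice. By Tychonoff's theorem, the set of submodular $g:\R^n_+\to\R$ with $\|\cdot\|\le g\le\alpha\|\cdot\|$ is therefore non-empty. It is also convex and compact under pointwise convergence.

\emph{Homogeneity and monotonicity.} This set is preserved by the commuting continuous affine maps $g\mapsto g(\lambda\,\cdot)/\lambda$ for $\lambda>0$. By the Markov--Kakutani theorem they have a common fixed point, which is a positively homogeneous $g$. Replace $g(x)$ by $\inf_{y\ge x}g(y)$. This makes $g$ monotone and preserves submodularity, homogeneity, and both bounds. A monotone homogeneous function is continuous on the open orthant.

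\emph{Convexity.} Let $W_1,\dots,W_n$ be independent with a smooth density supported in $[1,1+\varepsilon]$. On the open orthant, put $g_\varepsilon(x):=\E\,g(W_1x_1,\dots,W_nx_n)$. This function is smooth, monotone, homogeneous, and submodular, and it lies between $\|\cdot\|$ and $(1+\varepsilon)\alpha\|\cdot\|$. Its Hessian $H$ at $x$ has $H_{ij}\le0$ for $i\ne j$, and $Hx=0$. Hence
\[
u^{\top}Hu=\sum_{i<j}(-H_{ij})\,x_ix_j\Big(\frac{u_i}{x_i}-\frac{u_j}{x_j}\Big)^2\ge0,
\]
so $g_\varepsilon$ is convex. The function $x\mapsto\lim_{\delta\downarrow0}g_\varepsilon(x+\delta\ones_{[n]})$ is then a submodular norm on $\R^n_+$ with the same bounds. Letting $\varepsilon\to0$ gives $\sd\le\alpha$.
\end{proof}

\section{Structure of Explicit Norms}\label{sec:explicit}

\subsection{Unit-Cost Covering Norms}\label{sec:unit}

Let $f(S):=\|\ones_S\|$ be the fractional cover number. Note that $f(S)\ge1$ if $S\ne\emptyset$. Put $H:=1+\ln n$ and $L:=\lceil\log_2m\rceil$.

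\paragraph*{Proof outline for Theorem~\ref{thm:cover}}
The main task is to turn a cost-sharing scheme into a partition. We start from a nearly optimal cover. One set may meet many of its pieces, so we test each element by asking what it would pay next to a small random collection of the other pieces. A set cannot contain high payers from many pieces, because its total payment is at most $1$. The low payers are nearly free once the random pieces are present, so they have a much smaller cover number. We keep the high payers and recurse on the rest.

To add up the small payments, we need a small witness for the cover number. The following sampling claim is proved in Appendix~\ref{app:explicit}.

\begin{claim}\label{clm:witness}
Every $W\subseteq[n]$ has a subset $B$ with $|B|\le2Lf(W)$ and $f(B)\ge f(W)/12$.
\end{claim}

\begin{lemma}\label{lem:round}
Suppose a cross-monotone $\chi$-balanced scheme exists. Then every $U\subseteq[n]$ has a subset $W$ with $f(W)\le f(U)/2$ such that $U\setminus W$ has an admissible partition with stabbing number $O(\chi^2HL)$.
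\end{lemma}

\begin{proof}
The greedy algorithm for set cover gives an admissible partition of $U$ into $c\le Hf(U)$ pieces \cite{Lov75}. Let $C(i)$ be the piece containing $i$, and set
\[
p:=\frac1{48\chi H},\qquad \eta:=\frac1{48\chi L}.
\]
Pick each piece independently with probability $p$, and let $R$ be the union of the picked pieces. For $i\in U$, put $R_i:=(R\setminus C(i))\cup\{i\}$. Define
\[
W:=\{i\in U:\E\,\xi(i,R_i)<\eta\}.
\]

We first bound $f(W)$. Take $B\subseteq W$ from Claim~\ref{clm:witness}. By balance and cross-monotonicity,
\[
\frac{f(B)}{\chi}\;\le\;\sum_{i\in R\cup B}\xi(i,R\cup B)\;\le\;\sum_{i\in R}\xi(i,R)+\sum_{i\in B}\xi(i,R_i).
\]
The first sum on the right is at most $f(R)$, which is at most the number of picked pieces. Taking expectations,
\[
\frac{f(W)}{12\chi}\;\le\;pc+\eta|B|\;\le\;\frac{f(U)}{48\chi}+\frac{f(W)}{24\chi}.
\]
Thus $f(W)\le f(U)/2$.

Now restrict the pieces to $U\setminus W$, and suppose $A\in\cA$ meets $k$ of them. Let $I\subseteq A\setminus W$ contain one element from each of these $k$ pieces. For $i\in I\cap R$ we have $I\cap R\subseteq R_i$, so
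\[
1\;\ge\;f(I\cap R)\;\ge\;\sum_{i\in I\cap R}\xi(i,I\cap R)\;\ge\;\sum_{i\in I\cap R}\xi(i,R_i).
\]
The event $i\in R$ has probability $p$ and is independent of $R_i$. Taking expectations gives $1\ge kp\eta$, so $k=O(\chi^2HL)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
If $g$ is a submodular norm with $\|\cdot\|\le g\le\alpha\|\cdot\|$, then
\[
\xi(i,S):=\big(g(\ones_{S\cap[i]})-g(\ones_{S\cap[i-1]})\big)/\alpha
\]
is cross-monotone and $\alpha$-balanced. So $\cs\le\sd$.

Let $\Pi$ be an admissible partition with stabbing number $k$. The submodular norm $\sum_{P\in\Pi}\max_{i\in P}x_i$ is the Lov\'asz extension of the function that counts the parts met by a set. By Observation~\ref{obs:basic}, it lies between $\|x\|$ and $k\|x\|$. So $\sd\le\stab$.

Apply Lemma~\ref{lem:round} to $U=[n]$, then to the resulting $W$, and so on. Since $f([n])\le n$, nothing remains after $1+\lfloor\log_2n\rfloor$ rounds. The parts from all rounds form an admissible partition, and their stabbing numbers add. Hence $\stab=O(\cs^2\log m\log^2n)$.

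Finally, LP rounding finds an admissible partition with stabbing number $O(\stab\cdot\log n+\log m)$; see Claim~\ref{clm:lp}. This gives the algorithmic statement.
\end{proof}

\paragraph*{Tightness of the bounds}
The square cannot be removed. Let the elements be the edges of $K_{q,q}$, and let the sets be its stars. Then $f(S)$ is the size of a largest matching in $S$. In an admissible partition, fix a center for each part. Each edge makes its other endpoint meet one more part, so $\stab\ge q/2$. On the other hand, give each vertex $v$ a generic vector $a_v\in\R^{\lceil\sqrt q\rceil}$, and let $G(S)$ be the rank of $\{a_u\otimes a_v:uv\in S\}$, with $u$ on the left side. Matchings are independent, and stars have rank at most $\lceil\sqrt q\rceil$. Observation~\ref{obs:basic} gives $\sd\le\lceil\sqrt q\rceil$.

A loss of $\Omega(\log n/\log\log n)$ is also necessary. Let the elements be the nodes of the complete $q$-ary tree of depth $q$, and let the sets be the root-to-leaf paths. Then $f(S)$ counts the nodes of $S$ that have no proper descendant in $S$. Charging $1$ to each such node shows that $\cs=1$. Suppose a submodular $G\ge f$ is below $q/2$ on every path. The children of a node have joint value at least $q$, so one of them has marginal value at least $1/2$ over the path to that node. Following such children gives a path of value at least $q/2$, a contradiction. So $\sd\ge q/2$.

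\subsection{Norms with Few Facets}

\begin{proof}[Proof of Theorem~\ref{thm:facets}]
Take a submodular norm $g$ with $\|\cdot\|\le g\le\alpha\|\cdot\|$, where $\alpha=2\,\sd$. Put $M(x):=\max_ix_i\|e_i\|$ and $\theta:=1/(4\alpha\ln m)$. Let
\[
X:=\{x\in\R^n_+:\|x\|=1,\ M(x)\le\theta\}.
\]
Consider a finitely supported random vector $x\in X$. Let $z$ be independent of $x$, with independent coordinates and the same coordinate marginals as $x$. Write $z_{<i}$ for $z$ with coordinates $i,\dots,n$ set to zero. By monotonicity and submodularity,
\[
g(x)\le g(z)+\sum_i\big(g(z\vee x_ie_i)-g(z)\big)\le g(z)+\sum_i\big(g(z_{<i}+x_ie_i)-g(z_{<i})\big).
\]
In expectation, the last sum telescopes to $\E\,g(z)$. So $1\le2\alpha\,\E\|z\|$.

Each term $a_{ji}z_i$ lies in $[0,\theta]$. Using Jensen's inequality and $e^v\le1+2v$ on $[0,1]$,
\[
\exp(\E\|z\|/\theta)\le\sum_j\E\exp(\ip{a_j,z}/\theta)\le m\exp(2\|\E x\|/\theta).
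\]
Combining the two bounds gives $1\le\frac12+4\alpha\|\E x\|$. Thus every point in the convex hull of $X$ has norm at least $1/(8\alpha)$. By the minimax theorem, some convex combination $a$ of the $a_j$ has $\ip{a,x}\ge1/(8\alpha)$ for all $x\in X$. (If $X$ is empty, any $a$ will do.) Unit vectors outside $X$ have $M(x)>\theta$. Hence, for all $x$,
\[
\|x\|\le8\alpha\ip{a,x}+M(x)/\theta\le(8+4\ln m)\,\alpha\|x\|.\qedhere
\]
\end{proof}

\section{General Monotone Norms Have No Small Obstructions}\label{sec:general}

\paragraph*{Proof outline for Theorem~\ref{thm:local}}
We build a set system from $h$ layers of a constant-size gadget, wired together by a graph of high girth. Each layer forces a submodular function to lose a factor $2$ \emph{on average over the whole layer}, so the total loss is $2^h$. A single gadget can choose which of its neighbors bear its loss. On a tree, all losses can be directed away from a root, and they then add up to only $O(h)$. Any subfamily of moderate size can be cut into such trees.

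The high girth makes the ground set exponentially large. In a second step, we encode each element by a block of coordinates in $[n]$, and we show that both bounds survive the overlaps between blocks.

\subsection{A Layered Set System}

Fix $s:=12$ and an integer $h\ge1$, and put $k:=s^h$.

A \emph{layered graph} has finite non-empty vertex layers $L_1,\dots,L_h$, ordered from top to bottom. Each vertex $v$ has $2s$ upper ports $\row_a(v)$ and $\col_b(v)$, and $s$ lower ports $\out_c(v)$, where $a,b,c\in\Z_s$. For $j<h$, the edges form a perfect matching between the lower ports of $L_j$ and the upper ports of $L_{j+1}$. We call these edges the \emph{wires of level $j$}, and we identify a port with its wire. The upper ports of $L_1$ are the wires of level $0$, and the lower ports of $L_h$ are the wires of level $h$. The following claim is proved in Appendix~\ref{app:general}.

\begin{claim}\label{clm:girth}
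For every $\gamma\ge2h$, there is a connected layered graph with girth greater than $\gamma$ and with $2^{O(\gamma h)}$ vertices.
\end{claim}

Fix such a graph. A \emph{strand} of level $j$ is a pair $(w,\sigma)$, where $w$ is a wire of level $j$ and $\sigma\in\Z_s^j$. For $v\in L_j$ and $\sigma\in\Z_s^{j-1}$, the strand $(\out_c(v),\sigma a)$ has two parents:
\[
\text{the \emph{row parent} }(\row_a(v),\sigma)\qquad\text{and}\qquad\text{the \emph{column parent} }(\col_{a+c}(v),\sigma).
\]
So a strand on an upper port of $v$ has exactly one child on each lower port of $v$.

The ground set $U$ consists of the strands of level $h$. For a strand $u$, let $D(u)\subseteq U$ be the set of its descendants of level $h$, with $D(u)=\{u\}$ if $u\in U$. Our set system is
\[
\cA:=\{D(u):u\text{ is a strand of level }0\}.
\]
For a wire $w$, put $X(w):=\bigcup_\sigma D(w,\sigma)$. If $w$ has level $0$, then $X(w)\in\cA$. If $w$ has level $h$, then $|X(w)|=k$. By the girth bound, distinct downward walks from a vertex end in distinct wires. Therefore
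\begin{equation}\label{eq:transversal}
|A|=k\quad\text{and}\quad|A\cap X(w)|\le1\qquad\text{for all $A\in\cA$ and all wires $w$ of level $h$.}
\end{equation}
Thus $12^h$ sets are needed to cover such an $X(w)$. A submodular function can see only $6^h$ of this.

\begin{lemma}\label{lem:global}
Let $G$ be a submodular function on $U$ with $G(A)\le\beta$ for all $A\in\cA$. Then some wire $w$ of level $h$ has $G(X(w))\le6^h\beta$.
\end{lemma}

\begin{proof}
Fix $v\in L_j$, and let $E_{ab}:=\bigcup_\sigma D(\out_{b-a}(v),\sigma a)$. The sets on the ports of $v$ are the rows, columns, and diagonals of this array:
\[
X(\row_a)=\bigcup_bE_{ab},\qquad X(\col_b)=\bigcup_aE_{ab},\qquad X(\out_c)=\bigcup_aE_{a,a+c}.
\]
Choose $b_1,b_2,b_3,c\in\Z_s$ independently and uniformly. Adding the three columns first and then using submodularity gives
\[
G(X(\out_c))\le\sum_{l=1}^3G(X(\col_{b_l}))+\sum_aG\big(E_{a,a+c}\mid E_{ab_1}\cup E_{ab_2}\cup E_{ab_3}\big).
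\]
For fixed $a$, the last term is the marginal value of the fourth of four i.i.d.\ cells of row $a$. The four expected marginals are non-increasing, and they sum to at most $G(X(\row_a))$. So this term has expectation at most $G(X(\row_a))/4$. Since $s=12$,
\[
\E_c\,G(X(\out_c))\le3\,\E_b\,G(X(\col_b))+3\,\E_a\,G(X(\row_a)).
\]
The right side is $6$ times the average over the upper ports of $v$. Now average over $v\in L_j$. The mean of $G(X(w))$ over wires of level $j$ is at most $6$ times its mean over level $j-1$, and the lemma follows by induction.
\end{proof}

For the local bound we use random low-diameter partitions \cite{Bar96,FRT04}. For every metric space with $M\ge2$ points and every $R>0$, there is a random partition into clusters of diameter at most $R$ such that each set of diameter at most $\delta$ is split with probability $O(\delta\log M/R)$.

\begin{lemma}\label{lem:localpart}
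Let $t\ge h$. For a suitable $\gamma=O(hkt)$, the following holds. For every $\cF\subseteq\cA$ with $|\cF|\le4^t$, there is a random admissible partition of $U$ in which each $A\in\cF$ meets at most $sh+2$ parts in expectation.
\end{lemma}

\begin{proof}
\emph{From sides to partitions.} Suppose each vertex chooses a \emph{side}, either row or column. Each element of $U$ then climbs to level $0$ by always moving to its parent on the chosen side. Group the elements by the strand they reach. This partition is admissible.

Fix $A=D(u)$. Let $T(u)$ be the subgraph formed by the downward walks from the wire of $u$. By the girth bound it is a tree, with at most $k$ vertices and diameter at most $2h$. Each vertex $v$ of $T(u)$ is entered through a unique upper port, by a unique strand $u_v$ that equals or descends from $u$. Call $v$ \emph{bad} if this port is not on the side chosen by $v$.

An element $e\in A$ whose path from $u$ has no bad vertex climbs back to $u$. Otherwise, let $v$ be the lowest bad vertex on the path. Then $e$ climbs to one of the $s$ children of $u_v$, and that child determines the part of $e$. Hence
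\begin{equation}\label{eq:bad}
A\text{ meets at most }1+s\cdot\#\{\text{bad vertices of }T(u)\}\text{ parts.}
\end{equation}

\emph{Choosing the sides.} Take one tree $T(u)$ for each set in $\cF$. Together they have at most $4^tk$ vertices. Partition these vertices randomly into clusters of diameter at most $R$ in the graph metric. For a suitable integer $R=O(hkt)$ with $R\ge h$, each tree is split with probability at most $1/k$. Set $\gamma:=2R+1$, so that every ball of radius $R$ induces a tree.

Pick a center $z$ in each cluster. For every other vertex $v$ of the cluster, consider the first edge of the shortest path from $v$ to $z$. If this edge uses an upper port of $v$, then $v$ chooses the side of that port. All remaining choices are arbitrary.

Suppose $T(u)$ lies within one cluster, and direct its edges toward the center. A vertex whose entering edge is directed upward is not bad. Each vertex has at most one outgoing edge, so the edges directed downward form a single path that starts at the top vertex of $T(u)$. Thus $T(u)$ has at most $h$ bad vertices, and by \eqref{eq:bad} the set $A$ meets at most $sh+1$ parts. If $T(u)$ is split, then $A$ still meets at most $|A|=k$ parts. The expectation is therefore at most $sh+2$.
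\end{proof}

\subsection{Reducing the Dimension}

Fix $\gamma$ as in Lemma~\ref{lem:localpart}, so that $\log|U|=O(h^2kt)$. Put
\[
\varepsilon:=\frac1{4k},\qquad K:=4k^2,\qquad r:=\Big\lceil\frac{\log_2(4|U|)}{\varepsilon}\Big\rceil.
\]
The next claim is the usual existence bound for lossless expanders; see Appendix~\ref{app:general}.

\begin{claim}\label{clm:expander}
If $n\ge6rK/\varepsilon$, there are blocks $Z_e\subseteq[n]$ for $e\in U$, each of size at most $r$, such that $Z(Y):=\bigcup_{e\in Y}Z_e$ has size at least $(1-\varepsilon)r|Y|$ whenever $|Y|\le K$.
\end{claim}

Let $\|\cdot\|$ be the covering norm on $\R^n_+$ with the following sets:
\[
Z(A)\text{ at cost }r\ \ (A\in\cA),\qquad\{i\}\text{ at cost }1\ \ (i\in[n]),\qquad[n]\text{ at cost }kr.
\]

\begin{lemma}\label{lem:far}
This norm has $\sd\ge2^{h-1}$.
\end{lemma}

\begin{proof}
Let $X=X(w)$ for a wire $w$ of level $h$. For $A\in\cA$, Claim~\ref{clm:expander} and \eqref{eq:transversal} give
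\[
|Z(X)\cap Z(A)|\le r|X|+r|A|-(1-\varepsilon)r|X\cup A|=r|X\cap A|+\varepsilon r|X\cup A|\le\tfrac32r.
\]
So $y=\frac23\ones_{Z(X)}$ is feasible in part 3 of Observation~\ref{obs:basic}, and $\|\ones_{Z(X)}\|\ge\frac23(1-\varepsilon)kr\ge kr/2$.

Let $g$ be a submodular norm with $\|\cdot\|\le g\le\alpha\|\cdot\|$. Then $G(Y):=g(\ones_{Z(Y)})$ is a submodular function on $U$, and $G(A)\le\alpha r$ for $A\in\cA$. Lemma~\ref{lem:global} gives $12^hr/2\le6^h\alpha r$.
\end{proof}

A partition of $U$ does not map to a partition of $[n]$, because the blocks overlap. It still gives a submodular function if we subtract the overlaps.

\begin{lemma}\label{lem:matroid}
For every admissible partition $\Pi$ of $U$, there is a submodular function $G_\Pi$ on $[n]$ such that
\[
\tfrac12\|\ones_S\|\le G_\Pi(S)\le\min\{|S|,kr\}\ \text{ for all }S\subseteq[n],\qquad G_\Pi(Z(P))\le r\ \text{ for all }P\in\Pi.
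\]
\end{lemma}

\begin{proof}
For $J\subseteq\Pi$, write $Z_J:=\bigcup_{P\in J}Z(P)$. Define
\[
F(J,S):=\sum_{P\in J}\big(r-|Z(P)|\big)+|S\cup Z_J|,\qquad G_\Pi(S):=\min\Big\{kr,\ \min_{|J|\le2k}F(J,S)\Big\}.
\]
The choices $J=\emptyset$ and $J=\{P\}$ give the upper bounds.

Each part has at most $k$ elements. If $|J|\le4k$, then Claim~\ref{clm:expander} applies to the union of the parts in $J$, and it gives $\sum_{P\in J}|Z(P)|-|Z_J|\le\varepsilon rk|J|$. Hence
\begin{equation}\label{eq:F}
F(J,S)\ge\tfrac12r|J|+|S\setminus Z_J|\qquad\text{whenever }|J|\le4k.
\end{equation}
Since $\Pi$ is admissible, the right side is at least $\frac12\|\ones_S\|$. Also $kr\ge\|\ones_S\|$. This proves the lower bound, and in particular $G_\Pi(\emptyset)=0$.

The function $G_\Pi$ is monotone and at most $kr$. So the submodular inequality for $S,S'$ holds if either set has value $kr$. Otherwise, let $J$ and $J'$ attain the two minima. The first term of $F$ is modular and the second is a coverage function of $(J,S)$. Therefore
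\[
F(J\cup J',S\cup S')+F(J\cap J',S\cap S')\le G_\Pi(S)+G_\Pi(S').
\]
The second term on the left is at least $G_\Pi(S\cap S')$. If $|J\cup J'|\le2k$, the first term is at least $G_\Pi(S\cup S')$ by definition. If $2k<|J\cup J'|\le4k$, it is at least $kr\ge G_\Pi(S\cup S')$ by \eqref{eq:F}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We have $6rK/\varepsilon=O(h^2k^5t)$, and $12^5<2^{18}$. So there is a constant $C\ge1$ such that the construction works whenever $t\ge h$ and $n\ge C2^{18h}t$. Choose the largest $h\ge1$ satisfying the second condition. Then $h\le\log_2n\le t$. If no such $h$ exists, then $n/t=O(1)$ and the $\ell_1$ norm proves the theorem. Otherwise Lemma~\ref{lem:far} gives $\sd=\Omega((n/t)^{1/18})$.

Now let $|V|\le2^t$. For each $x\in V$, fix a basic optimal cover, which uses at most $n$ sets. Let $\cF$ consist of those $A\in\cA$ for which $Z(A)$ is used in one of these covers. Then $|\cF|\le n2^t\le4^t$. Draw $\Pi$ from Lemma~\ref{lem:localpart}, and define the submodular norm
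\[
g:=2\,\E_\Pi\,\hat G_\Pi.
\]
By Lemma~\ref{lem:matroid} and Observation~\ref{obs:basic}, we have $g\ge\|\cdot\|$ everywhere. Moreover $g(e_i)\le2$ and $g(\ones_{[n]})\le2kr$. For $A\in\cF$, subadditivity over the parts that meet $A$ gives $g(\ones_{Z(A)})\le2(sh+2)r$. By Observation~\ref{obs:basic} again, $g(x)\le2(sh+2)\|x\|$ for every $x\in V$. So $\sd_V=O(h)$.
\end{proof}

\paragraph*{Tightness of the trade-off}
The gap between $\sd$ and the largest local distortion is never more than polynomial in $n/t$.

\begin{lemma}\label{lem:net}
For every monotone norm and every integer $t\in[n]$, there is a set $V$ of at most $n8^t$ vectors with $\sd\le4\lceil n/t\rceil^2\,\sd_V$.
\end{lemma}

\begin{proof}
Split the coordinates into $b=\lceil n/t\rceil$ groups of size at most $t$. Fix a group $I$. Following Lozanovskii \cite{Loz69}, let $u$ maximize $\prod_{i\in I}u_i$ among unit vectors supported on $I$. First-order optimality gives $\sum_{i\in I}x_i/u_i\le t$ for every $x$ in the unit ball supported on $I$. Put into $V$ all such $x$ for which each $x_i$ is an integer multiple of $u_i/2$. There are at most $\binom{3t}{t}\le8^t$ of them.

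Suppose $g$ is a submodular norm with $\|\cdot\|\le g\le\alpha\|\cdot\|$ on $V$. Every unit vector $x$ supported on $I$ rounds down to some $v\in V$ with $\|x-v\|\le1/2$. So $g(x)\ge g(v)\ge1/2$. If $\Lambda$ is the maximum of $g$ over these unit vectors, then $\Lambda\le\alpha+\Lambda/2$, so $\Lambda\le2\alpha$. Splitting an arbitrary $x$ into its $b$ groups now gives $\|x\|/(2b)\le g(x)\le2\alpha b\|x\|$.
\end{proof}

\section{Conclusion}

Comparator networks determine exactly how well a monotone norm can be approximated by a submodular norm. For unit-cost covering norms with few sets, and for norms with few facets, the approximable norms are those close to sums of partial $\ell_\infty$ norms. For general norms, no criterion based on small configurations of vectors is possible. These results leave several questions open.

(i) \emph{Weighted Covering Norms.} Theorem~\ref{thm:cover} does not handle arbitrary costs, where matroids such as those in Lemma~\ref{lem:matroid} appear. We do not know whether $\sd$ can be estimated efficiently for weighted covering norms with polynomially many sets.

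(ii) \emph{Compositions.} Many objectives are built from symmetric norms by a bounded number of compositions. If such a norm is approximately submodular, must it be close to a sum of partial $\ell_\infty$ norms?

(iii) \emph{The Exact Trade-off.} We have not optimized the exponent $1/18$ in Theorem~\ref{thm:local}. It is also open whether the local distortion can be made constant while the global distortion stays polynomial.

\appendix

\section{Omitted Proofs from Section~\ref{sec:explicit}}\label{app:explicit}

We use the following Chernoff bound. A sum of independent indicator variables with mean $\mu$ is at least $T$ with probability at most $2^{-T}$, provided that $T\ge6\mu$.

\begin{proof}[Proof of Claim~\ref{clm:witness}]
We may assume $W\ne\emptyset$. By duality, there is $y\ge0$ supported on $W$ with $\sum_iy_i=f(W)$ and $\ip{y,\ones_A}\le1$ for all $A\in\cA$. Draw $\lceil Lf(W)\rceil\le2Lf(W)$ independent samples from the distribution $y/f(W)$, and let $B$ be the set of sampled elements.

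Each $A\in\cA$ receives at most $2L$ samples in expectation. Since $m2^{-12L}<1$, there is an outcome in which every set receives at most $12L$ samples. The sample counts divided by $12L$ then form a dual solution supported on $B$, of value at least $f(W)/12$.
\end{proof}

\begin{claim}\label{clm:lp}
An admissible partition with stabbing number $O(\stab\cdot\log n+\log m)$ can be found in randomized polynomial time.
\end{claim}

\begin{proof}
Minimize $\sigma$ over non-negative variables $z_{iC}$ and $y_{AC}$, where $A,C\in\cA$ and $i\in C$, subject to
\[
\sum_{C\ni i}z_{iC}=1\ \ (i\in[n]),\qquad y_{AC}\ge z_{iC}\ \ (i\in A\cap C),\qquad\sum_Cy_{AC}\le\sigma\ \ (A\in\cA).
\]
Assigning each part of an optimal partition to a set that contains it shows that the optimum has $\sigma\le\stab$.

Put $\lambda:=\ln(4n)$, and draw independent uniform thresholds $\theta_C\in[0,1]$. Assign $i$ to any $C$ with $\lambda z_{iC}>\theta_C$, and group the elements by their assigned sets. An element is left unassigned with probability at most $e^{-\lambda}=1/(4n)$. A set $A$ can meet the part of $C$ only if $\lambda y_{AC}>\theta_C$. So it meets at least $6\lambda\sigma+\log_2(4m)$ parts with probability at most $1/(4m)$. The rounding therefore succeeds with probability at least $1/2$, and we repeat until it does.
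\end{proof}

\section{Omitted Proofs from Section~\ref{sec:general}}\label{app:general}

\begin{proof}[Proof of Claim~\ref{clm:girth}]
Start with a complete binary tree whose leaves form $L_1$ and whose root forms $L_h$. Replace each tree edge by $s$ parallel edges. These join the lower ports of a left child to the row ports of its tree parent, and the lower ports of a right child to the column ports. This is a layered graph with $N\le s2^h$ edges, which we number $1,\dots,N$.

We lift it by the method of Margulis \cite{Mar82}. The matrices
\[
P=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad Q=\begin{pmatrix}1&0\\2&1\end{pmatrix}
\]
freely generate a free group. Hence so do the conjugates $M_e:=P^eQP^{-e}$ for $e\in[N]$. These matrices and their inverses have entries $O(N^2)$. A non-empty reduced word of length at most $\gamma$ in the $M_e$ is thus a non-identity matrix with entries $2^{O(\gamma h)}$. It remains a non-identity matrix modulo a large enough integer $q=2^{O(\gamma h)}$.

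Replace each vertex $v$ by copies $(v,B)$ for $B\in\mathrm{SL}_2(\Z/q\Z)$. If edge $e$ runs down from $v$ to $v'$, join $(v,B)$ to $(v',BM_e)$ using the same ports. The result is a layered graph with $2^{O(\gamma h)}$ vertices. A cycle in it projects to a non-backtracking closed walk, which spells a reduced word equal to the identity modulo $q$. So the girth exceeds $\gamma$. Any connected component has the required properties.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:expander}]
Form each block from $r$ independent uniform draws from $[n]$. Fix $Y\subseteq U$ with $1\le|Y|=j\le K$, and reveal its $rj$ draws in order. Each draw repeats an earlier value with conditional probability at most $rK/n$. With $\ell:=\lceil\varepsilon rj\rceil$, the probability of at least $\ell$ repeats is at most
\[
\binom{rj}{\ell}\Big(\frac{rK}{n}\Big)^{\ell}\le\Big(\frac{3rK}{\varepsilon n}\Big)^{\ell}\le2^{-\varepsilon rj}\le(4|U|)^{-j}.
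\]
A union bound over all $Y$ gives a failure probability of at most $\sum_{j\ge1}4^{-j}<1$.
\end{proof}

\end{document}
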